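# A Root-Sum-Square Law for Stabilization over Two-Port Networks with Nonlinear Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much uncertainty a networked control system (NCS) can tolerate when the relays between its two-port channels can be designed. The plant is linear and discrete-time, with spectral radius $\rho>1$. The $k$-th channel has a possibly time-varying uncertainty of gain at most $r_k$. Nodes may use any deterministic causal rule and any signal dimension, and the sensor knows what the actuator has received in the past. Let $\sigma_2$ be the smallest root-sum-square of the bounds $r_k$ along a path from sensor to actuator. For cascades with one-way repeaters, and for bidirectional networks of any topology, we prove that robust stabilization is possible if $\sigma_2\le 1/(3(\rho+1))$ and impossible if $\sigma_2>2$. For cascades we determine the threshold to within a factor $O(\sqrt{1+\ln\rho})$. Thus, for a fixed plant, the longest usable cascade with uncertainty $r$ per stage has order $r^{-2}$ stages. Memoryless quantizers attain this order, whereas linear schemes are limited to order $r^{-1}$.

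## 1 Introduction

When a feedback loop is closed over a long distance, its signals pass through many imperfect channels. Whether the loop can be stabilized depends on how the imperfections accumulate, and on how much of this accumulation the relays can undo.

A model of such channels that includes both distortion and interference between the two directions is a two-port network with transmission matrix $\boldsymbol I+\boldsymbol\Delta_k$, $\|\boldsymbol\Delta_k\|\le r_k$ (Gu & Qiu, 2011; Zhao, Qiu, & Gu, 2020). Zhao, Khong, and Qiu (2020) allowed the $\boldsymbol\Delta_k$ to be nonlinear. They showed that a continuous-time plant $P$ and controller $C$, with gap uncertainties $r_p$ and $r_c$ and joined by $l$ such stages, are robustly stable exactly when

$$\arcsin r_p+\arcsin r_c+\sum_{k=1}^l\arcsin r_k<\arcsin\|P\,\#\,C\|_\infty^{-1}.\tag{1}$$

They named other interconnections, and devices such as quantizers, as topics for further work.

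The relays in (1) pass their signals on unchanged, so the inequality does not say what the network itself permits. Digital communication suggests that it should permit much more, since regenerative repeaters keep noise from building up along a line (Oliver, Pierce, & Shannon, 1948). One might expect that with well-designed relays only the worst stage matters.

The main contribution of this study is to show that neither the sum in (1) nor the worst stage sets the limit. In a discrete-time version of the model, with deterministic nodes and time-varying uncertainties, the limit is set by the *sum of squares* of the bounds along a shortest path. Memoryless repeaters stabilize the plant when this sum is small, even if (1) fails by an arbitrarily large factor. When the sum exceeds 4, no scheme stabilizes any exponentially unstable plant, however weak the instability and however good each individual channel. Memory, bandwidth, parallel routes and acknowledgements between neighbors do not remove this obstruction. Our necessary and sufficient conditions do not coincide, but their ratio depends only on the plant's spectral radius, and not on the size or topology of the network.

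Related work on stabilization over relay networks is largely based on cuts. Examples are the results for erasure networks (Gupta, Dana, Hespanha, Murray, & Hassibi, 2009), linear time-invariant networks (Park & Sahai, 2013) and Gaussian networks (Zaidi, Oechtering, Yüksel, & Skoglund, 2014). Nonlinear relays are known to outperform linear ones in Gaussian chains (Lipsa & Martins, 2011). For uncertain deterministic links, Qiu, Gu, and Chen (2013) treat parallel single-hop channels, and Mariano and Cantoni (2024) analyze networks of given agents. We know of no earlier limit for norm-bounded multi-hop links that holds for all relay designs and grows with the number of hops.

Our proofs use several existing ideas. The repeaters are built from logarithmic quantizers (Elia & Mitter, 2001; Fu & Xie, 2005). The impossibility proof adapts covering arguments from distributed computing (Angluin, 1980; Fischer, Lynch, & Merritt, 1986). It also needs a substitute for the necessity of constant scalings (Megretski & Treil, 1993; Shamma, 1994) when the nominal system is nonlinear and time-varying. Lemma 5 provides one.

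Section 2 fixes notation, and Section 3 gives the model and the results. Section 4 contains a numerical example, Section 5 the proofs, and Section 6 the remaining questions.

## 2 Preliminaries

### 2.1 Signals and the Plant

Signals are sequences on $t=0,1,\dots$, and $|\cdot|$ is the Euclidean norm. We write $\|f\|_T^2=\sum_{t\le T}|f(t)|^2$, $\|f\|$ for the $\ell_2$ norm, and $f^+(t)=f(t+1)$. An operator is strictly causal if its output at time $t$ depends only on earlier inputs. The plant $P$ is

$$x^+=Ax+B(u+d_0),\qquad y=Hx+d_y,\qquad x(0)=0.$$

Throughout, $(A,B)$ is stabilizable, $(H,A)$ is detectable, and $A$ has spectral radius $\rho>1$.

Let $\omega$ be a unit left eigenvector of $A$ for an eigenvalue of modulus $\rho$. By stabilizability there is a real unit vector $\hat u$ with $\omega^*B\hat u\ne0$, and

$$|\omega^*A^tB\hat u|=|\omega^*B\hat u|\,\rho^t.\tag{2}$$

### 2.2 Gap Metric and Stability Margin

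For a proper rational controller $C$, let

$$P\,\#\,C=\begin{bmatrix}I\\P\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}I&-C\end{bmatrix}.$$

Let $\mathcal B(P,r)$ be the closed gap ball of radius $r$ about $P$ among proper rational systems. We use the following result of Qiu and Davison (1992), transferred to discrete time by the bilinear transformation.

**Lemma 1.** *Suppose $P\,\#\,C$ is stable and*
$$\theta:=\arcsin\|P\,\#\,C\|_\infty^{-1}-\arcsin r_p-\arcsin r_c>0.$$
*Then for all $\tilde P\in\mathcal B(P,r_p)$ and $\tilde C\in\mathcal B(C,r_c)$, the system $\tilde P\,\#\,\tilde C$ is stable and $\|\tilde P\,\#\,\tilde C\|_\infty\le1/\sin\theta$.*

## 3 Main Results: Stabilization with Designed Relays

### 3.1 Networks of Two-Port Channels

A network has finitely many nodes, including a sensor $\mathsf s$ and a different actuator $\mathsf a$, and $N=2l$ directed links. Link $i$ takes a vector signal $a_i$ from its tail and delivers $b_i$ to its head. The links are paired into $l$ two-ports. If two-port $k$ consists of links $i$ and $j$, then

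$$\begin{bmatrix}a_j\\b_i\end{bmatrix}=z_k+e_k,\qquad z_k=\begin{bmatrix}b_j\\a_i\end{bmatrix},\qquad e_k=\boldsymbol\Delta_kz_k+d_k.\tag{3}$$

This is the transmission representation $\boldsymbol I+\boldsymbol\Delta_k$ with an external input $d_k$. Given $r_k\in(0,1)$, the uncertainty is *admissible* if it is strictly causal and $\|\boldsymbol\Delta_kz\|_T\le r_k\|z\|_T$ for all $z$ and $T$. It may be nonlinear and time-varying. We write $k(i)$ for the two-port containing link $i$, and $\bar r_i=r_{k(i)}$.

We consider two classes of networks.

* In a **cascade**, the links $1,\dots,2l$ form one directed path from $\mathsf s$ to $\mathsf a$, and two-port $k$ consists of links $k$ and $2l+1-k$. This is the architecture behind (1), with the controller at the middle node and one repeater per direction at each relay. The two repeaters at a relay are separate nodes, since a relay that could turn the signal around would bypass the later stages.
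* A **mesh** is any connected network in which the two links of each two-port join the same two nodes in opposite directions. Each node has access to all its ports, so acknowledgements and multipath routing are allowed.

For $p=1,2$, define

$$\sigma_p=\min_{\mathcal P}\Big(\sum_{i\in\mathcal P}\bar r_i^{\,p}\Big)^{1/p},$$

where $\mathcal P$ ranges over directed paths from $\mathsf s$ to $\mathsf a$. In both classes, ignoring directions leaves the minimum unchanged. For a cascade, $\sigma_1=2\sum_kr_k$ and $\sigma_2^2=2\sum_kr_k^2$.

### 3.2 Schemes and Stability

A *scheme* specifies the dimensions of the links, an order in which they are used once per sampling period, and a deterministic rule for each node.

* Each transmission is a function of everything its node has received so far.
* In period $t$ the sensor also knows $y(0),\dots,y(t)$ and everything the actuator received before period $t$.
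* The actuator computes $u(t)$ from what it has received by the end of period $t$.

The rules may be discontinuous and time-varying, with unbounded memory. A scheme is *linear* if all its rules are linear.

We number the links in their order of use. In a cascade we take the order along the path, since any other order gives the nodes less information. Strict causality of the $\boldsymbol\Delta_k$ ensures that the closed loop has a unique solution. Let $d=(d_y,d_0,\dots,d_l)$.

**Definition 1.** A scheme is *robustly stabilizing* if there is a constant $\gamma$ such that $x$, $u$ and all $a_i,b_i$ have norm at most $\gamma\|d\|$, for all admissible uncertainties and all $d\in\ell_2$. It is *weakly stabilizing* if $x$ and all $a_i,b_i$ lie in $\ell_2$ whenever the uncertainties are admissible and linear and $d\in\ell_2$.

The first property implies the second. We prove sufficiency for the first and necessity for the second.

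### 3.3 Main Theorem: The Root-Sum-Square Law

**Theorem 1.** *Consider a cascade or a mesh.*

*(a) If $\sigma_2\le 1/(3(\rho+1))$, there is a robustly stabilizing scheme. Its nodes other than $\mathsf s$ and $\mathsf a$ are memoryless, and its link dimensions depend only on $\rho$ and the order of the plant.*

*(b) If there is a weakly stabilizing scheme, then $\sigma_2\le2$.*

*(c) If the network is a cascade and there is a weakly stabilizing scheme, then*
$$\sum_{k=1}^lr_k^2\le\frac{4\ln\rho}{\rho^2-1}.$$

For cascades, the thresholds for $\sigma_2$ in (a) and (c) differ by the factor

$$\sqrt{72\,\frac{\rho+1}{\rho-1}\ln\rho}\;\le\;12\sqrt{1+\tfrac12\ln\rho}.$$

When a continuous-time plant is sampled quickly, $\rho$ is close to 1. In that limit the condition $\sigma_2<1/6$ is sufficient and $\sigma_2\le2$ is necessary, for both classes and independently of the plant.

Nonlinearity is essential in (a). The next proposition, proved in Appendix B, shows that the additive accumulation in (1) persists under every linear design.

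**Proposition 1.** *If a cascade or mesh has a weakly stabilizing linear scheme, possibly time-varying, then $\sigma_1\le2\arcsin(1/\rho)$. For a cascade this reads $\sum_kr_k\le\arcsin(1/\rho)$.*

The scheme in Theorem 1(a) uses extra link dimensions and the sensor's knowledge of past receptions, and it places the control law at the actuator. None of these is needed to obtain a condition on the sum of squares. For $\delta\in(0,1)$ and an integer $M\ge1$, put

$$\lambda=\frac{1+\delta}{1-\delta},\qquad K=\frac{\lambda^M+1}{\lambda^M-1}.\tag{4}$$

**Theorem 2.** *Consider a cascade with controller $C$ at the middle node and $P\,\#\,C$ stable. Suppose that $\nu:=\delta+3\sqrt K\,\sigma_2<1/3$ and*

$$\arcsin r_p+\arcsin r_c+\arcsin\frac{\nu}{1-2\nu}<\arcsin\|P\,\#\,C\|_\infty^{-1}.\tag{5}$$

*There are memoryless coders and repeaters, depending only on $\delta$ and $M$ and using $M$ link coordinates per scalar signal, such that the NCS is finite-gain stable for all strictly proper $\tilde P\in\mathcal B(P,r_p)$, all $\tilde C\in\mathcal B(C,r_c)$ and all admissible $\boldsymbol\Delta_k$.*

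Taking $\delta=\sigma_2$ and $M\ge1/\sigma_2$ gives $\nu<5\sigma_2$. Taking $M=1$ and $\delta=\sigma_2^{2/3}$ gives $\nu=4\sigma_2^{2/3}$. In the second case the channel dimensions are unchanged and every added device is a scalar logarithmic quantizer.

## 4 Example: A Long Cascade of Identical Stages

Let $\rho=1.1$ and $r_k=r$ for all $k$. Our results give the following bounds on the number of stages.

| | $r=10^{-3}$ | $r=10^{-4}$ |
|---|---|---|
| Upper bound for linear schemes (Proposition 1) | 1,141 | 11,410 |
| Attained by Theorem 1(a) | 12,597 | 1,259,763 |
| Upper bound for all schemes (Theorem 1(c)) | $1.82\times10^6$ | $1.82\times10^8$ |

The order $r^{-2}$ has an informal explanation. A stage may inject $r^2$ units of error energy per unit of energy it carries. Regeneration removes small errors, but the stage can save its allowance and replace a fraction of order $r^2$ of the symbols outright. About $r^{-2}$ stages acting in turn could then replace them all. This is not a proof, because relays can store messages, retransmit them and raise their power when they detect errors. Sections 5.2–5.4 deal with all such strategies.

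## 5 Derivation of the Main Results

### 5.1 Regenerative Repeaters

Let $f_0,\dots,f_{M-1}$ be the standard basis of $\mathbb R^M$, and define the closed alphabet

$$\mathcal A=\{0\}\cup\{\pm\lambda^jf_{j\bmod M}:j\in\mathbb Z\}.$$

Let $\chi:\mathbb R^M\to\mathbb R$ sum the coordinates, and let $R:\mathbb R^M\to\mathcal A$ select a nearest point. Define $Q(0)=0$ and

$$Q(s)=\operatorname{sgn}(s)\,\lambda^jf_{j\bmod M}\quad\text{for}\quad\frac{\lambda^j}{1+\delta}\le|s|<\frac{\lambda^j}{1-\delta}.$$

Then $|\chi Q(s)-s|\le\delta|s|$ and $|Q(s)|\le(1+\delta)|s|$. Vector signals are coded entry by entry.

Along a sequence in $\mathcal A$, the squared total change is controlled by the sum of the squared steps, with a constant independent of their number.

**Lemma 2.** *Let $p_0,\dots,p_m\in\mathcal A$ and $V=\sum_{i=1}^m|p_i-p_{i-1}|^2$. Then*
$$|p_m|^2\le|p_0|^2+KV,\qquad|\chi(p_m)-\chi(p_0)|^2\le2KV.$$

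**Proof.** Put $\psi(p)=\chi(p)|\chi(p)|$, so that $|\psi(p)|=|p|^2$ on $\mathcal A$. Take distinct $p,p'\in\mathcal A$. If $p^{\mathsf T}p'\le0$, then

$$|\psi(p)-\psi(p')|\le|p|^2+|p'|^2\le|p-p'|^2.$$

Otherwise they lie on one ray, and their norms differ by a factor of at least $\lambda^M$. Then

$$|\psi(p)-\psi(p')|=\frac{|p|+|p'|}{\big||p|-|p'|\big|}\,|p-p'|^2\le K|p-p'|^2.$$

Telescoping gives $|\psi(p_m)-\psi(p_0)|\le KV$. Both claims follow, the second because $(s-s')^2\le2\big|s|s|-s'|s'|\big|$ for real $s,s'$. ∎

Call a directed path *regenerative* if its first node transmits $Q$ of a source signal, its interior nodes apply $R$, and its last node outputs $\chi R$ of what it receives.

**Lemma 3.** *Let $\mathcal P$ be a union of link-disjoint regenerative paths, and let all other links transmit zero. Stack the sources in $\eta$ and the corresponding outputs in $q$. If $\sigma^2=\sum_{i\in\mathcal P}\bar r_i^2$ satisfies $3\sqrt K\sigma<1$, then*

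$$\|q-\eta\|_T\le\mu\|\eta\|_T+\gamma_0\|d\|,\qquad\mu=\delta+\frac{(1+\delta)\sqrt{8K}\,\sigma}{1-3\sqrt K\sigma}.\tag{6}$$

*Moreover, $\|a_i\|_T,\|b_i\|_T\le\gamma_0(\|\eta\|_T+\|d\|)$ for every link. The constant $\gamma_0$ is independent of $T$ and of the admissible uncertainties.*

**Proof.** Let $\mathcal E^2=\sum\|e_k\|_T^2$, summed over the two-ports that meet $\mathcal P$. On $\mathcal P$ each transmitted symbol lies in the alphabet, so $|Rb_i-a_i|\le2|b_i-a_i|$. Summing Lemma 2 over entries and times gives

$$\|a_i\|_T\le(1+\delta)\|\eta\|_T+2\sqrt K\,\mathcal E,\qquad\|q-\eta\|_T\le\delta\|\eta\|_T+\sqrt{8K}\,\mathcal E.$$

By (3),

$$\|e_k\|_T\le r_k\Big(\sum_{k(i)=k}\|a_i\|_T^2\Big)^{1/2}+r_k\|e_k\|_T+\|d_k\|.$$

Each two-port that meets $\mathcal P$ has $r_k\le\sigma$. Minkowski's inequality and $K\ge1$ therefore yield

$$\mathcal E\le\sigma\max_i\|a_i\|_T+\sigma\mathcal E+\|d\|\le\sigma(1+\delta)\|\eta\|_T+3\sqrt K\sigma\mathcal E+\|d\|.$$

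Solving for $\mathcal E$ proves (6) and bounds the signals in these two-ports. The other two-ports satisfy $\|e_k\|_T\le\|d_k\|/(1-r_k)$. ∎

### 5.2 Uncertainty Budgets

For necessity we prescribe the errors $e_k$ directly, and afterwards find uncertainties that produce them. Fix a scheme, and set $d_y=0$, $e_0=d_0$, $r_0=0$ and $z_0=0$.

A *history* is a choice of $e_0(t),\dots,e_l(t)$ for $t$ in a finite initial interval. It determines all signals on that interval. Its *energy* is $\sum_t(|x(t)|^2+\sum_k|z_k(t)|^2)$. Its *budgets* are defined by

$$\beta_k(0)=1,\qquad\beta_k(t+1)=\beta_k(t)-|e_k(t)|^2+r_k^2|z_k(t)|^2.$$

It is *feasible* if $|e_k(t)|^2<\beta_k(t)$ for all $k$ and $t$. The same terms apply to infinite sequences.

**Lemma 4.** *Every infinite feasible sequence is the closed-loop solution for some admissible linear uncertainties and some $d\in\ell_2$.*

This is a form of causal interpolation (cf. Poolla, Khargonekar, Tikku, Krause, & Nagpal, 1994). Appendix A gives a direct proof.

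A *continuation* of a history is a further finite block of errors. If the history ends with budgets $\beta_0,\dots,\beta_l$, define the *cost* and *income* of a continuation by

$$c=\sum_{k=0}^l\frac1{\beta_k}\sum_t|e_k(t)|^2,\qquad g=\sum_{k=0}^l\frac{r_k^2}{\beta_k}\sum_t|z_k(t)|^2,$$

where $t$ ranges over the new block. Budgets cannot be transferred between two-ports. Nevertheless, a stabilizing scheme must have histories after which these totals obey a single inequality.

**Lemma 5.** *Suppose the scheme is weakly stabilizing. There is $\beta_*>0$ with the following property. For every $\epsilon\in(0,1]$ there is a feasible history, with final budgets at least $\beta_*$, such that every continuation with $c<1$ satisfies*

$$g\le\frac{c+\epsilon}{1-c},\qquad\text{and}\qquad|x(t)|\le1\ \text{ throughout the continuation}.\tag{7}$$

**Proof.** There is a feasible history $\mathfrak h_0$ none of whose feasible extensions adds more than one unit of energy. Otherwise repeated extension would give an infinite feasible sequence of infinite energy, which Lemma 4 excludes.

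Consider the feasible extensions of $\mathfrak h_0$, including $\mathfrak h_0$ itself. Their final budgets are bounded by some $\beta^*$. Hence the product $\prod_{k=0}^l\beta_k$ has a finite positive supremum $\Phi$ over them. Choose an extension whose product is at least $\Phi/(1+\epsilon)$. Each of its final budgets is at least $\beta_*:=\Phi/(2(\beta^*)^l)$, which does not depend on $\epsilon$.

A continuation with $c<1$ spends less than each budget, so it is feasible. The choice of $\mathfrak h_0$ then gives $|x(t)|\le1$. Let $c_k$ and $g_k$ be the $k$-th terms of $c$ and $g$. The new budgets are $\beta_k(1-c_k+g_k)$, so

$$1+\epsilon\ge\prod_k(1-c_k+g_k)\ge\prod_k(1-c_k)(1+g_k)\ge(1-c)(1+g).$$

This is (7). ∎

### 5.3 A Cyclic Cover of the Closed Loop

We now join many copies of the system into one long loop and perturb one copy of the plant. That plant runs without correction until the perturbation has traveled around the loop. Two neighboring copies can be spliced into a trajectory of the actual NCS, so Lemma 5 constrains the signals in the long loop.

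A *cut* is a set $U$ of nodes containing $\mathsf s$ but not $\mathsf a$. Let $\partial U$ be the set of links with exactly one end in $U$.

**Lemma 6.** *Suppose the scheme is weakly stabilizing. There is $C_0>0$ such that, for every large integer $L$ and $\epsilon=C_0\rho^{-2L}$, there are nondecreasing sequences $E_i(\tau)$, $0\le\tau\le NL$, with $E_i(0)=0$ and the following properties. Write $D(\tau)=4\sum_iE_i(\tau)+\epsilon$.*

*(i) $D(NL)\ge1$.*

*(ii) If $\tau<NL$ and $D(\tau)\le\kappa<1$, then every cut $U$ satisfies*

$$(1-\kappa)\sum_i\bar r_i^2E_i(\tau+1)\le4\sum_{i\in\partial U}E_i(\tau)+(L+1)\epsilon.\tag{8}$$

*(iii) If, in addition, the network is a cascade and $N$ divides $\tau$, then every link $i$ satisfies*

$$(1-\kappa)\Big[\sum_{j\le i}\bar r_j^2E_j(\tau+N)+\sum_{j>i}\bar r_j^2E_j(\tau)\Big]\le4E_i(\tau)+(L+1)\epsilon.\tag{9}$$

**Proof.** Choose $C_0$ with $\sqrt{C_0\beta_*}\,|\omega^*B\hat u|>2\rho$. Take the history given by Lemma 5 for $\epsilon$, and count time from its end. All continuations below cover periods $0,\dots,L$. A superscript $\circ$ denotes the continuation with zero errors. The use of link $i$ in period $t$ is called *slot* $Nt+i$.

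*Step 1: The cover.* Take $L$ copies of the plant and the network, indexed by $n=1,\dots,L$ modulo $L$. All copies share the chosen history. From time 0 on, their links are error-free and they are connected as follows.

* Sensor $n$ observes plant $n$.
* Plant $n$ is driven by actuator $n-1$.
* Sensor $n$ is told the past receptions of actuator $n-1$.

Plant 1 receives the disturbance $d_0(0)=\sqrt{\epsilon\beta_0}\,\hat u$, and there are no other disturbances. Let $a_i^n$ and $x^n$ be the resulting signals, and put

$$E_i(\tau)=\frac1{\beta_{k(i)}}\sum_{n=1}^L\ \sum_{t\ge0:\,Nt+i\le\tau}|a_i^n(t)|^2.$$

The link signals of copy 1 agree with those of the zero-error continuation in period 0. For $n\ge2$, those of copy $n$ in period $t$ depend on copy $n-1$ only through earlier periods. By induction, $a_i^n(t)=a_i^\circ(t)$ for $t<n\le L$. In particular, actuator $L$ applies $u^\circ(t)$ to plant 1 for all $t<L$. By (2),

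$$|x^1(L)-x^\circ(L)|=\sqrt{\epsilon\beta_0}\,|A^{L-1}B\hat u|>2.\tag{10}$$

*Step 2: Splicing.* Fix a cut $U$, an integer $\tau\le NL$ and an index $n$. Assign the plant and the nodes in $U$ to copy $n$, and the other nodes to copy $n-1$. Define a continuation of the actual NCS as follows.

* Apply the disturbance of plant $n$.
* In slots up to $\tau$, if link $i$ has its tail assigned to copy $m$ and its head to copy $m'$, prescribe $b_i-a_i=a_i^{m'}-a_i^m$.
* After slot $\tau$, prescribe zero errors.

We claim that through slot $\tau$ every node receives exactly what it receives in its assigned copy. This follows by induction on slots. A node whose data agree with its copy transmits as in that copy, and the prescribed error turns this transmission into the signal that the head receives in its own copy. The actuator is assigned to copy $n-1$, so it supplies the correct input to plant $n$ and the correct information to sensor $n$.

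Consequently, the transmission in slot $\tau+1$ also agrees with the copy assigned to its tail, and it is delivered unchanged.

*Step 3: Summing over copies.* Let $c^{(n)}$ and $g^{(n)}$ be the cost and income of this continuation. Link errors occur only on $\partial U$, and

$$\sum_n|a_i^n(t)-a_i^{n-1}(t)|^2\le4\sum_n|a_i^n(t)|^2.$$

The plant disturbance costs $\epsilon$ and occurs only for $n=1$. Hence

$$\sum_nc^{(n)}\le4\sum_{i\in\partial U}E_i(\tau)+\epsilon\le D(\tau).\tag{11}$$

If $D(NL)<1$, take $\tau=NL$ and $n=1$. This continuation has cost below 1 and reaches $x^1(L)$. Applying (7) to it and to the zero-error continuation contradicts (10). This proves (i).

Now let $\tau<NL$ and $D(\tau)\le\kappa$. Summing (7) over $n$ gives

$$(1-\kappa)\sum_ng^{(n)}\le\sum_nc^{(n)}+L\epsilon.\tag{12}$$

In each slot up to $\tau+1$, the component of $z_{k(i)}$ belonging to link $i$ is $a_i^n$ or $a_i^{n-1}$. Which case occurs does not depend on $n$. Therefore $\sum_ng^{(n)}\ge\sum_i\bar r_i^2E_i(\tau+1)$. Together with (11) and (12), this proves (ii).

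For (iii), let $U$ consist of the nodes before link $i$, so that $\partial U=\{i\}$. The link errors stop at the end of a period. In the next period the sensor transmits as in copy $n$, and links $1,\dots,i$ successively carry their signals from copy $n$. Thus $\sum_ng^{(n)}$ is at least the bracket in (9), and (iii) follows in the same way. ∎

### 5.4 Proofs of the Theorems

**Proof of Theorem 1(a).** The quantity $\mu$ in (6) increases with $\sigma$. At $\sigma=1/(3(\rho+1))$ it tends to $\sqrt8/(3\rho)$ as $\delta\to0$ and $K\to1$. By (4) we can therefore choose $\delta$ and $M$, depending only on $\rho$, such that $3\sqrt K\sigma_2<1$ and $\rho\mu<1$. Choose state coordinates in which $\|A\|\mu<1$, and matrices $F,J$ with $A+BF$ and $A+JH$ stable.

Make a path attaining $\sigma_2$ regenerative, use its links in order, and leave the other links silent. Its source $\eta$ and output $q$ are connected to the plant by

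$$\begin{aligned}
&\text{actuator:}&&u=F\xi,&&\xi^+=A(\xi+q)+Bu,\\
&\text{sensor:}&&\eta=\hat x-\xi,&&\hat x^+=A\hat x+Bu+J(H\hat x-y),
\end{aligned}$$

with zero initial states. The sensor can compute $\xi(t)$ and $u(t)$ because they depend only on the actuator's earlier receptions. With $\tilde x=\hat x-x$,

$$\tilde x^+=(A+JH)\tilde x-Bd_0-Jd_y,\qquad\eta^+=A(\eta-q)+J(H\tilde x-d_y).$$

So $\|\tilde x\|$ is bounded by a multiple of $\|d\|$, and Lemma 3 gives

$$\|\eta\|_T\le\|A\|\mu\|\eta\|_T+\gamma_1\|d\|$$

for a constant $\gamma_1$. Hence $\eta$, $q$ and all link signals are bounded by multiples of $\|d\|$. The same holds for $\xi$, $u$ and $x$, since $\xi^+=(A+BF)\xi+Aq$ and $x=\xi+\eta-\tilde x$. ∎

**Proof of Theorem 1(b).** Suppose $\sigma_2>2$. Choose $\kappa\in(0,1)$ with $\vartheta:=4/((1-\kappa)\sigma_2^2)<1$.

Give link $i$ the length $\bar r_i^2$, ignore directions, and let

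$$\varphi(\mathsf v)=\min\{1,\operatorname{dist}(\mathsf s,\mathsf v)/\sigma_2^2\}.$$

For $\theta$ uniform on $[0,1)$, the set $U=\{\varphi\le\theta\}$ is a cut. Link $i$ lies in $\partial U$ with probability at most $\bar r_i^2/\sigma_2^2$. Put $W(\tau)=\sum_i\bar r_i^2E_i(\tau)$. Averaging (8) over $\theta$ gives

$$W(\tau+1)\le\vartheta W(\tau)+\frac{(L+1)\epsilon}{1-\kappa}\qquad\text{whenever }\tau<NL\text{ and }D(\tau)\le\kappa.$$

Let $W^*=(L+1)\epsilon/((1-\kappa)(1-\vartheta))$, which tends to zero as $L\to\infty$. For large $L$, the bound $W(\tau)\le W^*$ implies $D(\tau)\le\kappa$, and hence $W(\tau+1)\le W^*$. Since $W(0)=0$, induction gives $D(NL)\le\kappa$. This contradicts Lemma 6(i). ∎

**Proof of Theorem 1(c).** Suppose the inequality fails, so that $\sum_j\bar r_j^2>4\ln(\rho^2)/(\rho^2-1)$. Choose $G\in(1,\rho^2)$ and $\kappa\in(0,1)$ such that, with $\alpha_j=(1-\kappa)\bar r_j^2/4$,

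$$\vartheta:=G\exp\Big(-(G-1)\sum_j\alpha_j\Big)<1.$$

Put $X_j(t)=E_j(Nt)$ and $h=(L+1)\epsilon/4$. For large $L$ we show by induction that $D(NT)\le\kappa$ for all $T\le L$. This holds for $T=0$. If it holds for some $T<L$, then (9) gives

$$\sum_{j\le i}\alpha_jX_j(t+1)+\sum_{j>i}\alpha_jX_j(t)\le X_i(t)+h,\qquad0\le t\le T.\tag{13}$$

Define

$$Y_j=\sum_{t=0}^TG^{-t}X_j(t),\qquad W_i=G\sum_{j\le i}\alpha_jY_j+\sum_{j>i}\alpha_jY_j,\qquad h'=\frac{Gh}{G-1}.$$

The sequence $W_0,\dots,W_N$ is nondecreasing, and $W_N=GW_0$. Multiply (13) by $G^{-t}$ and sum. Since $X_j(0)=0$, we obtain $W_i\le Y_i+h'$ for $i\ge1$. Thus

$$W_i-W_{i-1}=(G-1)\alpha_iY_i\ge(G-1)\alpha_i(W_i-h').$$

If $W_0>h'$, it follows that

$$0<W_{i-1}-h'\le e^{-(G-1)\alpha_i}(W_i-h'),$$

and multiplying over $i$ gives $W_0-h'\le\vartheta W_0$. In either case $W_0\le h'/(1-\vartheta)$. Hence $X_N(T)\le G^Th'/(\alpha_N(1-\vartheta))$.

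Now (13) with $i=N$ and $t=T$ gives $D(N(T+1))\le C_1hG^L$, with $C_1$ independent of $T$ and $L$. Because $G<\rho^2$, we have $hG^L\to0$. The induction therefore closes for large $L$, again contradicting Lemma 6(i). ∎

**Proof of Theorem 2.** Let $w$ and $v=\tilde Cw$ be the input and output of the controller. Use one regenerative path from $y$ to $w$ and another from $v$ to $u$. Lemma 3 applies with $\eta=(v,y)$, $q=(u,w)$ and $\sigma=\sigma_2$. Since $\sqrt8<3$,

$$\mu\le\frac{\nu}{1-3\sqrt K\sigma_2}\le\frac\nu{1-\nu}.$$

Put $z=(u,y)$ and $z'=(v,w)$. Then $\|z-z'\|_T=\|q-\eta\|_T$ and $\|\eta\|_T\le\|z\|_T+\|z-z'\|_T$. By (6), for a constant $\gamma_2$,

$$\|z-z'\|_T\le\frac\nu{1-2\nu}\|z\|_T+\gamma_2\|d\|.\tag{14}$$

The signal $\bar z=(u+d_0,\,y-d_y)$ lies in the graph of $\tilde P$, and $[\,I\ \ {-\tilde C}\,]z'=0$. Hence $\bar z=(\tilde P\,\#\,\tilde C)(\bar z-z')$. By Lemma 1 and (5),

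$$\|\tilde P\,\#\,\tilde C\|_\infty\,\frac\nu{1-2\nu}<1.$$

Causality and (14) now bound $\|z\|_T$ and $\|z'\|_T$ by multiples of $\|d\|$. Lemma 3 bounds the link signals, and the bounds on $u$ and $y$ bound the state of any detectable realization of $\tilde P$. ∎

## 6 Conclusions and Future Work

For a fixed exponentially unstable plant, stabilizability over a cascade or mesh of two-ports is governed, up to a constant factor, by a shortest path with link lengths $r_k^2$. Quantizing at the relays raises the usable length of a cascade from order $r^{-1}$ to order $r^{-2}$, and no deterministic causal scheme improves this order against time-varying uncertainties.

We have not found the exact threshold. For cascades, a constant and a factor $\sqrt{1+\ln\rho}$ remain between the bounds. For meshes, the necessary condition does not capture the dependence on large $\rho$. The impossibility proof also uses uncertainties that have unlimited memory and are chosen with full knowledge of the scheme. It leaves open whether longer cascades are possible when that memory is limited, or with high probability when the nodes share secret randomness.

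## Appendix A: Proof of Lemma 4

Feasibility gives $\|d_0\|\le1$. Fix $k\ge1$ and omit the index. Using the given sequences $e,z,\beta$ as coefficients, define a linear system with input $z'$, output $e'$ and scalar state $s$:

$$e'(t)=e(t)s(t),\qquad\beta(t+1)s(t+1)=\big(\beta(t)-|e(t)|^2\big)s(t)+r^2z(t)^{\mathsf T}z'(t).$$

It is strictly causal. The Cauchy–Schwarz inequality and the budget recursion give

$$\beta(t+1)s(t+1)^2+|e'(t)|^2\le\beta(t)s(t)^2+r^2|z'(t)|^2.$$

Hence its zero-state response $\boldsymbol\Delta_k$ is admissible, and its zero-input response $d_k$ from $s(0)=1$ has norm at most 1.

For $s(0)=1$ and $z'=z$, the state is identically 1 and $e'=e$. By linearity, $e_k=\boldsymbol\Delta_kz_k+d_k$. The given sequence therefore satisfies the closed-loop equations, whose solution is unique. ∎

## Appendix B: Proof of Proposition 1

Suppose $\sigma_1>2\arcsin(1/\rho)$. Choose $\theta_0\in(0,\min\{\sigma_1,\pi\})$ with $\rho\sin(\theta_0/2)>1$. Then choose $\kappa\in(0,1)$ with

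$$\vartheta:=\frac{1+\kappa}{1-\kappa}\Big(\frac{\theta_0}{\sigma_1}\Big)^2<1.$$

Take the history from Lemma 5 with $\epsilon=\kappa^2$, and count time from its end.

By linearity, a continuation is the sum of the zero-error continuation and the zero-state response to the new errors. Scale the errors so that $c=\kappa$, and apply (7) to them and to their negatives. Averaging and rescaling shows that every zero-state response satisfies

$$g\le\frac{1+\kappa}{1-\kappa}\,c,\qquad|x(t)|^2\le c/\kappa.\tag{15}$$

Adding these inequalities for real and imaginary parts extends them to complex errors.

For $\zeta\in\mathbb C$, consider an auxiliary error-free loop in which $u$, and the sensor's record of the actuator's receptions, are multiplied by $\zeta$. Take its zero-state response to $d_0(0)=\hat u$. Then $p_T(\zeta)=\omega^*x(T)$ is a polynomial of degree at most $T$. By (2), $|p_T(0)|=|\omega^*B\hat u|\rho^{T-1}$ for $T\ge1$.

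Let $\varphi(\mathsf v)=\min\{1,\operatorname{dist}(\mathsf s,\mathsf v)/\sigma_1\}$, now with link lengths $\bar r_i$. For $\zeta=e^{\mathrm j\theta}$ with $|\theta|\le\theta_0$, multiply the link signals sent and received by each node $\mathsf v$ by $e^{\mathrm j\theta\varphi(\mathsf v)}$. Since $\varphi(\mathsf s)=0$ and $\varphi(\mathsf a)=1$, the result is a complex zero-state response of the actual NCS with the same plant state. It satisfies

$$|b_i|=|a_i|,\qquad|b_i-a_i|\le(\theta_0/\sigma_1)\,\bar r_i|a_i|.$$

Thus $c\le1/\beta_0+(\theta_0/\sigma_1)^2g\le1/\beta_0+\vartheta c$. By (15), $|p_T(e^{\mathrm j\theta})|$ is bounded uniformly in $T$ and in $|\theta|\le\theta_0$.

The arc $\{e^{\mathrm j\theta}:|\theta|\le\theta_0\}$ has logarithmic capacity $\sin(\theta_0/2)$. All its points have modulus 1, so its Green function with pole at infinity takes the value $-\ln\sin(\theta_0/2)$ at the origin. The Bernstein–Walsh inequality (Ransford, 1995, Chapter 5) therefore gives

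$$|p_T(0)|\le\sin(\theta_0/2)^{-T}\max_{|\theta|\le\theta_0}|p_T(e^{\mathrm j\theta})|.$$

Letting $T\to\infty$ yields $\rho\sin(\theta_0/2)\le1$, a contradiction. ∎
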